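\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\mx}[1]{\boldsymbol{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Li}{Li}

\begin{document}
\title{On the Order Needed to Represent Correlated Exponential Distributions by Matrix Exponential Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known sequential and parallel compositions of phase type distributions with exponential marginals use a number of phases proportional to $1/\eps$ to come within $\eps$ of the largest or smallest possible coefficient of correlation. We keep the matrix form of these compositions and the exact marginals, but only require the joint density, and not the matrix entries, to be non-negative. As $\eps\to0$, the minimal order is then asymptotic to $\sqrt{13.5/\eps}$ for positive and to $\sqrt{4.32\ldots/\eps}$ for negative correlation. We prove the same square root law, with its sharp constant, for every pair of phase type marginals without mass at zero. The lower bounds make no assumption on the structure or the spectrum of the matrices. For stationary \textit{Rational Arrival Processes} with exponential marginal distribution, the minimal order to come within $\eps$ of the extreme lag one autocorrelation is shown to be $\Theta(1/\eps)$. A simpler representation in closed form reaches correlation $0.99$ with order $65$, where the best known phase type composition has order $393$.
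\end{abstract}

\section{Introduction}

\textit{Phase type distributions} (PHDs) and \textit{Markovian Arrival Processes} (MAPs) are the usual input models of matrix analytic methods. Dependence between two times, such as an inter-arrival time and a service time, can be introduced by coupling the phases of two PHDs. The marginal distributions stay the same, but their representations have to be enlarged. Bladt and Nielsen \cite{BlNi10} showed that for exponential marginals every coefficient of correlation in $(1-\pi^2/6,1)$ can be obtained in this way. Buchholz \cite{Bu21} reduced the number of phases and asked how small a representation with a given correlation can be. His representation has about $4/\eps$ phases for correlation $1-\eps$, and the MAP derived from it has about $8/\eps^2$ states. His queueing experiments show that these dimensions limit the range of correlations that can be analyzed.

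Many matrix analytic results depend only on the matrix form of a density and not on an underlying Markov chain \cite{AsBl99,BBR14,BeNi10}. We therefore ask for the smallest order of any joint density that has the matrix form of the compositions in \cite{BlNi10,Bu21}. This paper answers the question asymptotically. With exactly exponential marginals, the extreme coefficients of correlation at order $n$ are
$$
1-\frac{27/2+o(1)}{n^2}\qquad\mbox{and}\qquad 1-\frac{\pi^2}{6}+\frac{B(\frac23,\frac23)^3/2+o(1)}{n^2},
$$
where $B$ is the beta function. For every pair of phase type marginals without mass at zero, the distance to the extreme correlation is asymptotic to a constant times $n^{-2}$, and we determine the constant. For arrival processes with exponential marginal distribution, the distance to the extreme lag one autocorrelation is of exact order $n^{-1}$. For pairs and for processes, the required order thus grows like the square root of the order used in \cite{Bu21}.

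Section~\ref{sec:model} defines the representations and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:explicit} gives a family in closed form, and Section~\ref{sec:extreme} the optimal asymptotics for exponential marginals. Arrival processes follow in Section~\ref{sec:rap}, the general theorem in Section~\ref{sec:general} and a numerical comparison in Section~\ref{sec:examples}. The proofs are collected in the appendix.

\section{Basic Model}
\label{sec:model}

A pair $(X,Y)$ has a \textit{matrix exponential (ME) representation of order $n$} if it has a joint probability density
\begin{equation}
\label{eq:rep}
p(x,y)=\mx{\alpha}\,e^{\mx{D}_Xx}\,\mx{\Psi}\,e^{\mx{D}_Yy}\,\mx{d},\qquad x,y\ge0 .
\end{equation}
Here $\mx{\alpha}$ is a real row vector, $\mx{d}$ is a real column vector, and $\mx{D}_X,\mx{\Psi},\mx{D}_Y$ are real $n\times n$ matrices. The matrices $\mx{D}_X$ and $\mx{D}_Y$ are stable, i.e., their eigenvalues have negative real parts. The entries may have any sign.

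Both compositions of \cite{Bu21} are special cases. Let the two PHDs have initial vectors $\mx{\pi}_X,\mx{\pi}_Y$, sub-generators $\mx{D}_X,\mx{D}_Y$ and exit rate vectors $\mx{d}_X,\mx{d}_Y$. The sequential composition with routing matrix $\mx{\Psi}_{X,Y}$ and the parallel composition with the matrix $\mx{\Pi}$ of joint initial probabilities have the densities
$$
\mx{\pi}_Xe^{\mx{D}_Xx}\diag(\mx{d}_X)\mx{\Psi}_{X,Y}e^{\mx{D}_Yy}\mx{d}_Y
\quad\mbox{and}\quad
\mx{d}_X^Te^{\mx{D}_X^Tx}\,\mx{\Pi}\,e^{\mx{D}_Yy}\mx{d}_Y .
$$

It is convenient to describe (\ref{eq:rep}) without matrices. An \textit{ME space} is a finite dimensional real vector space of exponentially decaying exponential polynomials on $[0,\infty)$ that is closed under the shifts $v\mapsto v(\cdot+s)$, $s\ge0$. The entries of $\mx{\alpha}e^{\mx{D}_Xx}$ span an ME space. Conversely, a basis of an ME space, written as a row vector, satisfies $\mx{v}'=\mx{v}\mx{D}$ for a stable matrix $\mx{D}$. Hence a density has a representation of order at most $n$ if and only if it lies in $V\otimes W$, the span of the products $v_1(x)v_2(y)$ with $v_1\in V$ and $v_2\in W$, for ME spaces $V,W$ of dimension at most $n$.

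Throughout, $F$ and $G$ are distribution functions of PHDs without mass at zero, with densities $f,g$ and standard deviations $\sigma_F,\sigma_G$. The largest and smallest coefficient of correlation of any pair with these marginals, the Fr\'echet bounds, are denoted by $\rho^+$ and $\rho^-$. They are attained by $(F^{-1}(U),G^{-1}(U))$ and $(F^{-1}(U),G^{-1}(1-U))$ for uniform $U$. Let $\rho_n^+$ and $\rho_n^-$ be the supremum and infimum of the coefficient of correlation over ME representations of order at most $n$ whose marginals are exactly $F$ and $G$.

If $p\in V\otimes W$ has marginals $f$ and $g$, then $f\in V$ and $g\in W$. Mixing $p$ with $f(x)g(y)$ therefore does not increase the order, and every value in $(\rho_n^-,\rho_n^+)$ is attained. Exponential distributions are normalized to mean $1$, in which case $\rho^+=1$ and $\rho^-=1-\pi^2/6$.

\section{Related Work}
\label{sec:related}

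The representation of \cite{BlNi10} has the rates $1,\ldots,n$ and reaches the coefficients $1-\frac1n\sum_{i\le n}i^{-1}$ and $1-\sum_{i\le n}i^{-2}$. He, Zhang and Vera \cite{HeZV12} proved that it is optimal within a restricted family of PHDs. Outside this family, Buchholz \cite{Bu21} obtained positive coefficients $1-\delta_n$ with $\delta_1=1$ and $\delta_{n+1}=\delta_n-\delta_n^2/4$, so that $\delta_n\sim4/n$. He also improved the negative coefficient for three phases, and he expanded a representation with $n$ phases into a MAP with $n(n+1)/2$ states.

Compositions of PHDs cannot approach correlation $1$ faster than $1/n$. This is an immediate consequence of the theorem of Aldous and Shepp \cite{AlSh87} that a PHD with $n$ phases has squared coefficient of variation at least $1/n$. If $Y$ is exponential and $M$ is its conditional mean given its entry state, then $2=E(Y^2)\ge(1+\frac1n)E(M^2)$. Hence the coefficient of correlation, which equals $\mathrm{Cov}(X,M)$, is at most $\sqrt{(n-1)/(n+1)}\le1-\frac1{n+1}$.

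The class (\ref{eq:rep}) is not new. It is contained in the multivariate ME class of \cite{BlNi10b}, and signed mixtures of products of ME densities are studied in \cite{CPW22}. The class of \cite{BlNi10b} also contains singular distributions, such as common shock models, which we do not consider. Queues with bivariate ME input are solved in \cite{BBR14}. Rational arrival processes were introduced in \cite{AsBl99} and are used in quasi-birth-and-death processes in \cite{BeNi10}. We know of no earlier result on the order these models need to come close to the Fr\'echet bounds.

For a single distribution it is known that ME representations can be much more concentrated than PHDs. This was found numerically with damped trigonometric polynomials \cite{HHT20}. Battagliola and Peralta gave an explicit family of this kind \cite{BaPe26a} and showed that for real spectrum the least squared coefficient of variation is asymptotic to $\pi^2/n^2$ \cite{BaPe26b}. We take the device of damping a periodic function from this literature. In our problem the conditional densities have to be concentrated at all locations and in both variables, and they have to add up to the two prescribed marginals exactly.

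Several classical ideas enter the proofs. Bohman \cite{Bo60} found the least variance of a distribution whose characteristic function vanishes outside an interval. To pass from intervals to arbitrary sets we use a packing argument of the kind that Kolountzakis and R\'ev\'esz \cite{KoRe06} applied to Tur\'an's problem. Counting dimensions by time and bandwidth follows Landau \cite{La67}, and the cube roots in our constants arise as in scalar quantization \cite{PaDi51}. The positivity argument of the next section is that of Bochner \cite{Boc54}.

\section{A Representation in Closed Form}
\label{sec:explicit}

Most of the gain can be obtained with the sub-generators of \cite{BlNi10}, whose ME space is spanned by $e^{-x},\ldots,e^{-nx}$. Only the matrix $\mx{\Psi}$ has to be changed. Let $Q_j(z)=P_j(1-2z)$ be the Legendre polynomials on $[0,1]$, let $z_m$ be the smallest zero of $Q_m$, and let $\Li_2(z)=\sum_{k\ge1}z^k/k^2$.

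\begin{theorem}
\label{th:explicit}
Let $Z$ have a density $q$ on $[0,1]$ that is a polynomial of degree less than $n$. Then
\begin{equation}
\label{eq:legendre}
p(x,y)=e^{-x-y}\sum_{j=0}^{n-1}(2j+1)\,E\big(Q_j(Z)\big)\,Q_j(e^{-x})\,Q_j(e^{-y})
\end{equation}
is a density of order at most $n$ with exponential marginals and coefficient of correlation
$$
\rho=1-\frac{\pi^2}{6}+E\big(\Li_2(1-Z)\big).
$$
If $n=2m-1$ and $q(z)$ is proportional to $(Q_m(z)/(z-z_m))^2$, then
\begin{equation}
\label{eq:explicit_bound}
\rho\ge1-\Li_2(z_m)-\ln(z_m)\ln(1-z_m),
\end{equation}
and the mirrored density $q(1-z)$ gives $\rho\le1-\frac{\pi^2}{6}+\frac{\pi^2}{6}z_m$.
\end{theorem}

Since $z_m\le\pi^2/(n+2)^2$ by \cite[Theorem 6.21.2]{Sz75}, these representations are within $O(n^{-2}\ln n)$ of the upper and within $O(n^{-2})$ of the lower Fr\'echet bound.

\section{Positive and Negative Correlation}
\label{sec:extreme}

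If all three matrices in (\ref{eq:rep}) are optimized, the logarithm disappears and the leading constants can be determined.

\begin{theorem}
\label{th:exp}
For exponential marginals,
\begin{align*}
\lim_{n\to\infty}n^2\left(1-\rho_n^+\right)&=\frac{27}{2},\\
\lim_{n\to\infty}n^2\left(\rho_n^--1+\frac{\pi^2}{6}\right)&=\frac12B\left(\frac23,\frac23\right)^3\approx4.329 .
\end{align*}
\end{theorem}

The first constant has the following interpretation. An ME space of dimension $n$ can describe conditional distributions with standard deviation about $1/(n\lambda(x))$ near time $x$, where $\lambda$ is a function with integral $1$. This function is non-increasing, because whatever the space can represent at time $x$ it can also represent at earlier times. Then $1-\rho=\frac12E((X-Y)^2)$ is about $\frac1{2n^2}\int e^{-x}\lambda(x)^{-2}dx$, and the best choice $\lambda(x)=\frac13e^{-x/3}$ gives $27/(2n^2)$.

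\section{Arrival Processes with Exponential Marginal Distribution}
\label{sec:rap}

A stationary \textit{Rational Arrival Process} (RAP) of order $n$ is a stationary sequence of inter-arrival times with joint densities
$$
\mx{\alpha}_0\,e^{\mx{D}_0x_1}\mx{D}_1\cdots e^{\mx{D}_0x_k}\mx{D}_1\one ,
$$
where $\mx{D}_0,\mx{D}_1$ are real $n\times n$ matrices, $\mx{D}_0$ is stable, $\one$ is the vector of ones and $(\mx{D}_0+\mx{D}_1)\one=\mx{0}$. Every MAP is a RAP. Let $r_n^+$ and $r_n^-$ be the supremum and infimum of the lag one coefficient of autocorrelation over stationary RAPs of order at most $n$ with exponential marginal distribution.

\begin{theorem}
\label{th:rap}
Every ME representation of order $m$ with exponential marginals is the distribution of two consecutive inter-arrival times of a stationary RAP of order at most $m^2$. There is a constant $c_0>0$ such that
$$
\frac{c_0}{n}\le1-r_n^+\le\frac{27/2+o(1)}{n}
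\quad\mbox{and}\quad
\frac{c_0}{n}\le r_n^--1+\frac{\pi^2}{6}\le\frac{B(\frac23,\frac23)^3/2+o(1)}{n}.
$$
\end{theorem}

It was observed in \cite{Bu21} that the order grows quadratically when a pair is expanded into a process. Theorems~\ref{th:exp} and~\ref{th:rap} show that for ME representations this growth cannot be avoided.

\section{Beyond Exponential Distributions}
\label{sec:general}

Theorem~\ref{th:exp} is a special case of a result for all phase type marginals. Fix one of the two signs and define for $t\in\R$
$$
u(t)=\frac1{1+e^{-t}},\qquad \xi(t)=F^{-1}(u(t)),\qquad \eta(t)=G^{-1}(u(\pm t)),
$$
$$
w=u'=u(1-u),\qquad c=w\,\xi'\,|\eta'| .
$$
If $T$ has the logistic density $w$, then $(\xi(T),\eta(T))$ attains $\rho^\pm$. We call a non-increasing function $(0,\infty)\to[0,\infty)$ with integral at most $1$ a \textit{profile}, and we put
\begin{equation}
\label{eq:K}
K^\pm(F,G)=\inf_{\lambda,\mu}\ \frac12\int_\R\frac{c(t)}{\ell(t)^2}\,dt,
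\qquad \ell=\min\big\{\lambda(\xi)\,\xi',\ \mu(\eta)\,|\eta'|\big\},
\end{equation}
where the infimum is taken over all pairs of profiles.

\begin{theorem}
\label{th:main}
Let $F$ and $G$ be PHDs without mass at zero. For both signs, $0<K^\pm(F,G)<\infty$ and
$$
\lim_{n\to\infty}n^2\,\big|\rho^\pm-\rho_n^\pm\big|=\frac{K^\pm(F,G)}{\sigma_F\,\sigma_G}.
$$
\end{theorem}

For equal marginals and positive correlation the infimum can be evaluated. The corresponding ME spaces also serve for every other form of dependence, in any dimension.

\begin{corollary}
\label{cor}
Let $F$ be a PHD without mass at zero, and let $\tilde f$ be the derivative of the least concave majorant of $F$ on $[0,\infty)$. Then
$$
K^+(F,F)=\frac12\left(\int_0^\infty\tilde f(x)^{1/3}dx\right)^3 .
$$
Moreover, there are ME spaces $V_n$ of dimension at most $n$ with the following property. Every random vector $(X_1,\ldots,X_d)$ with marginals $F$ can be coupled with a vector $(X_1',\ldots,X_d')$ that has marginals $F$ and a density in $V_n^{\otimes d}$, such that for all $i$
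$$
E\big((X_i-X_i')^2\big)\le\frac{2K^+(F,F)+o(1)}{n^2}.
$$
The term $o(1)$ depends only on $F$ and $n$.
\end{corollary}

For a hyperexponential distribution $\tilde f=f$. For an Erlang distribution with at least two phases, $\tilde f(x)=f(\max\{x,x^*\})$, where $x^*>0$ solves $F(x^*)=x^*f(x^*)$.

\section{Examples}
\label{sec:examples}

Table~\ref{tab} compares the orders that suffice for some coefficients of correlation with exponential marginals. The numbers of phases for pairs are those reported in \cite{Bu21}. The ME orders follow from (\ref{eq:explicit_bound}) and the Gauss--Legendre nodes $z_5\approx0.046910$, $z_8\approx0.019855$, $z_{13}\approx0.007908$ and $z_{33}\approx0.001288$. They are upper bounds for the minimal order and need no numerical optimization.

\begin{table}[htb]
\begin{center}
\begin{tabular}{|l|r|r|r|r|}\hline
Coefficient of correlation & 0.8 & 0.9 & 0.95 & 0.99\\\hline
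Pair of PHDs \cite{BlNi10} & 18 & 44 & 105 & 715\\
Pair of PHDs \cite{Bu21} & 16 & 35 & 75 & 393\\
ME pair, Theorem~\ref{th:explicit} & 9 & 15 & 25 & 65\\\hline
MAP \cite{Bu21} & 136 & 630 & 2850 & 77421\\
RAP, Theorems~\ref{th:explicit} and~\ref{th:rap} & 81 & 225 & 625 & 4225\\\hline
\end{tabular}
\caption{\label{tab}Orders that suffice for a given coefficient of correlation or lag one autocorrelation.}
\end{center}
\end{table}

\section{Conclusions}

The large number of phases in compositions of strongly correlated exponential distributions is mainly caused by the sign constraints of a Markov chain. Without them, the minimal order to come within $\eps$ of a Fr\'echet bound is asymptotic to $\sqrt{K^\pm/(\sigma_F\sigma_G\eps)}$ for all phase type marginals without mass at zero. For arrival processes with exponential marginal distribution it is $\Theta(1/\eps)$.

Some questions remain open. We do not determine the constant for arrival processes or the optimum at a fixed finite order. In particular, we do not decide whether the representation of \cite{Bu21} is optimal among PHDs for every $n$. The construction behind Theorem~\ref{th:main} is asymptotic, and we have not studied the numerical conditioning of the resulting matrices.

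\appendix

\section{Proof of Theorem~\ref{th:explicit}}

Let $t_j=E(Q_j(Z))$. Since $\int_0^1Q_iQ_j=\delta_{ij}/(2j+1)$, we have $q=\sum_{j<n}(2j+1)t_jQ_j$. The product formula
$$
P_j(\cos a)P_j(\cos b)=\frac1\pi\int_0^\pi P_j(\cos a\cos b+\sin a\sin b\cos\phi)\,d\phi
$$
shows that the sum in (\ref{eq:legendre}) is an average of values of $q$, so $p\ge0$. Both marginals are exponential by orthogonality, and $p\in V\otimes V$ for the span $V$ of $e^{-x},\ldots,e^{-nx}$.

For $j\ge1$, Legendre's equation $(z(1-z)Q_j')'=-j(j+1)Q_j$ and integration by parts give $-\int_0^1Q_j(z)\ln z\,dz=1/(j(j+1))$. Hence
$$
\rho=\sum_{1\le j<n}\frac{(2j+1)t_j}{j^2(j+1)^2}.
$$
The function $h(z)=\Li_2(1-z)$ satisfies $(z(1-z)h')'=1+\ln z$. Integrating by parts again, $\int_0^1hQ_j=1/(j(j+1))^2$ for $j\ge1$. With $\int_0^1h=\pi^2/6-1$ this yields $E(h(Z))=\pi^2/6-1+\rho$.

For the special choice of $q$, the polynomial $(z-z_m)q(z)$ is $Q_m$ times a polynomial of degree $m-1$, so $E(Z)=z_m$. As $\Li_2$ is convex, $E(\Li_2(1-Z))\ge\Li_2(1-z_m)$. Euler's identity $\Li_2(z)+\Li_2(1-z)=\pi^2/6-\ln z\ln(1-z)$ now gives (\ref{eq:explicit_bound}). The last claim follows from $\Li_2(z)\le z\pi^2/6$. \qed

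\section{Proof of Theorem~\ref{th:main}: Preliminaries}

We fix the sign and write $K=K^\pm(F,G)$. The letter $C$ denotes positive constants that depend only on $F$ and $G$, and $\asymp$ denotes equality up to bounded factors. The Fourier transform is $\hat\varphi(\omega)=\int e^{-\im\omega x}\varphi(x)dx$, and likewise for measures.

\paragraph{Regularity.}
A phase type density is an exponential polynomial that is positive on $(0,\infty)$, and its Laplace transform has a unique pole of maximal real part \cite{OC90}. Hence there are integers $a,b\ge0$ and $\theta>0$ with $f(x)\asymp x^a$ on $(0,1]$ and $f(x)\asymp x^be^{-\theta x}$ on $[1,\infty)$. On $[1,\infty)$ we also have $1-F\asymp f$, and every derivative of $f$ is $O(f)$.

The function $H=F(1-F)/f$ is analytic at $0$, with $H(0)=0$ and $H'(0)=1/(a+1)$. So $H(x)\asymp\min\{x,1\}$, and each derivative of $H$ is bounded. Since $\xi'=H(\xi)$ and $F(x)\le Cx$, we obtain
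\begin{equation}
\label{eq:reg}
\xi'\asymp\min\{\xi,1\},\qquad|\xi^{(j)}|\le C_j\,\xi'\quad(j\ge1),\qquad e^{-|t|}/C\le\xi(t)\le C(1+|t|).
\end{equation}
The same holds for $\eta$, with $|\eta'|$ in place of $\xi'$. In particular, the logarithms of $\xi'$, $|\eta'|$, $w$ and $c$ are Lipschitz functions, and $c(t)\le Ce^{-|t|}$.

\paragraph{The constant is positive and finite.}
Every $\ell$ in (\ref{eq:K}) has $\int\ell\le\int\lambda\le1$. H\"older's inequality gives
\begin{equation}
\label{eq:holder}
K\ge\frac12\left(\int c^{1/3}\right)^3>0 .
\end{equation}
Let $\lambda_0$ be the probability density proportional to $x^{-2/3}e^{-\theta_0x}$. We have $w\le1-F(\xi)$ and $w\le1-G(\eta)$. For small $\theta_0>0$, (\ref{eq:reg}) therefore implies
\begin{equation}
\label{eq:lambda0}
\min\{\lambda_0(\xi)\xi',\ \lambda_0(\eta)|\eta'|\}\ge c^{1/3}/C .
\end{equation}
Thus $K\le C\int c^{1/3}<\infty$.

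\paragraph{The distance to the Fr\'echet bound.}
A pair with density $p$, marginals $F,G$ and coefficient of correlation $\rho$ can be written as $X=\xi(S)$, $Y=\eta(T)$, where $S$ and $T$ both have density $w$. Define
$$
\Gamma(s,t)=\pm\int_t^s\xi'(z)\big(\eta(z)-\eta(t)\big)\,dz .
$$
If $\Xi$ is a primitive of $\xi'\eta$, then $\pm\Gamma(s,t)=\Xi(s)-\Xi(t)+\xi(t)\eta(t)-\xi(s)\eta(t)$. All terms grow at most quadratically and $E(\Xi(S))=E(\Xi(T))$, so
\begin{equation}
\label{eq:gap}
\Delta(p):=\sigma_F\sigma_G\,|\rho^\pm-\rho|=E\big(\Gamma(S,T)\big).
\end{equation}
The value $\Gamma(s,t)$ is the integral of $\xi'(z_1)|\eta'(z_2)|$ over the triangle where $z_1$ lies between $t$ and $s$, and $z_2$ between $t$ and $z_1$. Consequently $0\le\Gamma(s,t)\le C(s-t)^2$, and $\Gamma$ increases when one argument moves away from the other. If $s,t,z$ lie in an interval of length $\delta$, then
\begin{equation}
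\label{eq:local}
\tfrac12e^{-C\delta}\,\xi'(z)|\eta'(z)|(s-t)^2\le\Gamma(s,t)\le\tfrac12e^{C\delta}\,\xi'(z)|\eta'(z)|(s-t)^2 .
\end{equation}
It remains to show that the infimum of $\Delta(p)$ at order $n$ is $(K+o(1))/n^2$.

\section{Proof of Theorem~\ref{th:main}: Lower Bound}

\begin{lemma}
\label{le:support}
Let $\nu$ be a probability measure on $\R$ with $\int z^2d\nu=\sigma^2<\infty$. Then the set $\{\hat\nu\ne0\}$ has Lebesgue measure at least $2\pi/\sigma$.
\end{lemma}

\begin{proof}
Assume that the measure is $2\Omega<\infty$. The derivative of a function vanishes at every non-isolated zero, and there are only countably many isolated zeros. Applying this to $\hat\nu$ and $\hat\nu'$ shows that the open symmetric set $U=\{\hat\nu\ne0\}\cup\{\hat\nu''\ne0\}$ also has measure $2\Omega$. It contains $0$.

Let $\omega_1=0$, and let $\omega_{j+1}$ be the smallest point of $[\omega_j,\infty)$ outside $\bigcup_{i\le j}(\omega_i+U)$. These points increase strictly and their non-zero differences are not in $U$. The interval $[0,\omega_N)$ is covered by $N$ translates of $U\cap[0,\infty)$, so $\omega_N\le N\Omega$. For $P(z)=\sum_{j\le N}c_je^{\im\omega_jz}$ with $\sum|c_j|^2=1$, all mixed terms vanish in the following integrals:
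\begin{equation}
\label{eq:orth}
\int|P|^2d\nu=1,\qquad\int z^2|P|^2d\nu=\sigma^2 .
\end{equation}

Let $0<R<R'<\pi/\Omega$, and choose $\delta>0$ with $(\Omega+2\delta)R'<\pi$. Let $\chi$ be smooth, equal to $1$ on $[-R,R]$ and supported in $(-R',R')$. On $[-R',R']$, the function $\chi P$ has the Fourier coefficients $\frac1{2R'}\sum_jc_j\hat\chi(\pi k/R'-\omega_j)$, $k\in\Z$. For large $N$, fewer than $N$ of the frequencies $\pi k/R'$ lie in $[-\delta N,(\Omega+\delta)N]$. We choose the unit vector $(c_j)$ such that their coefficients vanish. As $\hat\chi$ decays rapidly, the absolute sum of the other coefficients tends to $0$ as $N\to\infty$. Hence $P\to0$ uniformly on $[-R,R]$, and (\ref{eq:orth}) gives $\sigma\ge R$. So $\sigma\ge\pi/\Omega$.
\end{proof}

\begin{lemma}
\label{le:dimension}
Let $0=x_0<x_1<\dots<x_k$. For $n$ in a sequence tending to infinity, let $V_n$ be an ME space of dimension at most $n$ that contains the densities of random variables $X_{n,1},\ldots,X_{n,k}$. Assume that $x_{n,j}\to x_j$ and that $n(X_{n,j}-x_{n,j})$ converges in distribution to a law $\nu_j$ with second moment at most $\sigma_j^2<\infty$. Then
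$$
\sum_{j=1}^k\frac{x_j-x_{j-1}}{\sigma_j}\le1 .
$$
\end{lemma}

\begin{proof}
Take compact intervals $I_j\subset(x_{j-1},x_j)$ and finite unions of compact intervals $U_j\subset\{\hat\nu_j\ne0\}$. The functions
$$
e_{j,\omega}(x)=|I_j|^{-1/2}e^{\im n\omega x}1_{I_j}(x),\qquad\omega\in U_j\cap\frac{2\pi}{n|I_j|}\Z,
$$
are orthonormal in $L^2(0,\infty)$. Their number is $M_n=\frac n{2\pi}\sum_j|I_j||U_j|+O(1)$.

Let $h$ be the density of $X_{n,j}$ and $Z=X_{n,j}-x_{n,j}$. For large $n$ we have $x_{n,j}>z$ for all $z\in I_j$. Since $V_n$ is closed under shifts,
$$
v(x)=\int_{I_j}h(x+x_{n,j}-z)\,e_{j,\omega}(z)\,dz=E\big(e_{j,\omega}(x-Z)\big)
$$
belongs to $V_n+\im V_n$. Uniformly in $\omega$,
$$
\big\|v-E(e^{-\im n\omega Z})\,e_{j,\omega}\big\|_2\le|I_j|^{-1/2}\,E\big\|1_{I_j}(\cdot-Z)-1_{I_j}\big\|_2\longrightarrow0,
$$
because $Z\to0$ in probability. The factor $E(e^{-\im n\omega Z})$ converges to $\hat\nu_j(\omega)$ uniformly on $U_j$, where it is therefore bounded away from $0$.

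So all $M_n$ orthonormal functions are within $o(1)$ of $V_n+\im V_n$. The orthogonal projection onto this space has trace at most $n$, which gives $n\ge(1-o(1))M_n$. Hence $\sum_j|I_j||U_j|\le2\pi$. Enlarge $I_j$ and $U_j$ and apply Lemma~\ref{le:support}.
\end{proof}

Now let $p_n\in V_n\otimes W_n$ have order at most $n$ and marginals $F,G$. Assume that $n^2\Delta(p_n)\to K'<\infty$ along a subsequence. We show that $K'\ge K$.

Let $m_n$ be the measure on $\R^2$ with density $\min\{n^2\Gamma,n\}$ with respect to the law of $(S,T)$ under $p_n$. Its mass is at most $K'+o(1)$. Consider the set where $|s-t|\ge\delta>0$ and at least one coordinate lies in a fixed compact interval. On this set $\Gamma$ is bounded away from $0$. The set therefore has probability $O(n^{-2})$ and $m_n$-measure $O(n^{-1})$. It follows that, along a further subsequence, both marginals of $m_n$ converge vaguely to the same measure $m$, and $m(\R)\le K'$.

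Let $\mathcal T$ be the set of all $t$ where $m'(t)=\lim_{\delta\to0}m([t-\delta,t+\delta])/(2\delta)$ exists and is finite. By Lebesgue's theorem it has full measure, and $\int m'\le K'$. Define $\ell_*(t)\in(0,\infty]$ on $\mathcal T$ by $m'=c/(2\ell_*^2)$.

Fix $t\in\mathcal T$. For each $\delta>0$, the upper limit of $m_n(\R\times[t-\delta,t+\delta])$ is at most $m([t-\delta,t+\delta])$. Let $\delta$ tend to $0$ sufficiently slowly with $n$, and pick a point of the interval where the conditional expectation does not exceed its average. This gives $t_n\to t$ with
$$
\limsup_n E\big(\min\{n^2\Gamma(S,t_n),n\}\mid T=t_n\big)\le\frac{m'(t)}{w(t)}=\frac{\xi'(t)|\eta'(t)|}{2\ell_*(t)^2}.
$$
By (\ref{eq:local}), $n^2\Gamma(t_n+z/n,t_n)\to\frac12\xi'(t)|\eta'(t)|z^2$ locally uniformly in $z$. Together with the monotonicity of $\Gamma$, this shows that the conditional laws of $n(S-t_n)$ are tight and that every weak limit has second moment at most $\ell_*(t)^{-2}$. So along a subsequence the conditional law of $n(X-\xi(t_n))$ converges to a law with second moment at most $(\xi'(t)/\ell_*(t))^2$.

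The conditional density of $X$ is $p_n(\cdot,\eta(t_n))/g(\eta(t_n))$, which lies in $V_n$. Lemma~\ref{le:dimension} thus gives, for all $t^1<\dots<t^k$ in $\mathcal T$ and with $\xi(t^0)=0$,
\begin{equation}
\label{eq:steps}
\sum_{j=1}^k\big(\xi(t^j)-\xi(t^{j-1})\big)\frac{\ell_*(t^j)}{\xi'(t^j)}\le1 .
\end{equation}
Put $\lambda(x)=\sup\{\ell_*(t)/\xi'(t):t\in\mathcal T,\ \xi(t)>x\}$. This function is non-increasing and right-continuous. If the supremum is restricted to a finite subset of $\mathcal T$, we obtain a step function whose integral is a sum of the form (\ref{eq:steps}). A countable subset realizes the supremum at all rational $x$, and hence at all $x$. By monotone convergence $\lambda$ is a profile, and $\ell_*\le\lambda(\xi)\xi'$ almost everywhere.

The other marginal of $m_n$ has the same limit $m$. Conditioning on $S$ and using $W_n$, we get in the same way a profile $\mu$ with $\ell_*\le\mu(\eta)|\eta'|$ almost everywhere. Therefore
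$$
K\le\frac12\int\frac{c}{\ell_*^2}=\int m'\le K' .
$$

\section{Proof of Theorem~\ref{th:main}: Upper Bound}

We call a quantity \textit{negligible} if it is $O(n^{-j})$ for every $j$, uniformly over the functions considered. The next lemma provides the ME spaces. It bounds the error relative to $f$, which will allow us to restore positivity and the exact marginals.

\begin{lemma}
\label{le:approx}
Let $\lambda$ be a profile, $0<\eps<1$ and $A\ge1$. For large $n$ there is an ME space $V$ with $f\in V$ and $\dim V\le(1+6\eps)n$ that has the following property. Consider a family of smooth functions $\varphi:\R\to\mathbb C$, depending on $n$, with $\int|\varphi|=O(1)$. Assume that each $\varphi$ is supported in an interval $[-L,L]$ with $n^{-A}\le L\le A\ln n$, and that
\begin{equation}
\label{eq:band}
\int_{|\omega|\ge\pi n\lambda(L)+n^{1/4}/L}(1+|\omega|)^a\,|\hat\varphi(\omega)|\,d\omega\quad\mbox{is negligible,}
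\end{equation}
where $a$ is the order of the zero of $f$ at $0$. Then for large $n$ each $\varphi$ has an approximation $v\in V+\im V$ with $|\varphi-v|\le n^{-A}f$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
Let $\beta=\theta+1$, so that $x^ae^{-\beta x}\le Cf(x)$. Put
$$
\|\psi\|_*=\max_{l\le a}\ \sup_{x\ge0}\ e^{\beta x}|\psi^{(l)}(x)| .
$$
If $\tau$ is the Taylor polynomial of degree $a-1$ of $e^{\beta x}\psi(x)$ at $0$, with $\tau=0$ for $a=0$, then $|\psi-e^{-\beta x}\tau|\le C\|\psi\|_*f$. We include in $V$ the functions $x^le^{-\beta x}$, $l<a$, and all shifts of $f$. This costs $O(1)$ dimensions. It now suffices to approximate $\varphi$ within $O(n^{-A-1})$ in the norm $\|\cdot\|_*$.

\textit{The space.} Let $L_i=(1+\eps)^in^{-A-1}$ for $i\ge0$, and let $I=O(\ln n)$ be the first index with $L_I\ge A\ln n$. With a large constant $M$, define for $1\le i\le I$
$$
\Omega_i=\pi n\lambda(L_{i-1})+\frac{2n^{1/4}}{L_{i-1}},\qquad R_i=(1+2\eps)L_i,\qquad\gamma_i=\frac{M\ln n}{R_i},
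$$
and let $\Omega_{I+1}=0$. The $\Omega_i$ decrease, and they are bounded by a power of $n$ because $\lambda(x)\le1/x$. Let $\Lambda_i$ be the set of $\omega\in(2\pi/R_i)\Z$ with
$$
\Omega_{i+1}-n^{1/4}/L_i\le|\omega|\le\Omega_i+n^{1/4}/L_i .
$$
We add to $V$ the real and imaginary parts of $e^{(-\gamma_i+\im\omega)x}$ for all $i$ and $\omega\in\Lambda_i$. The result is an ME space. Since $\Lambda_i$ is symmetric, summation by parts with $L_{-1}=0$ gives
\begin{align*}
\dim V&\le\frac1\pi\sum_{i=1}^IR_i(\Omega_i-\Omega_{i+1})+O(n^{1/4}\ln n)\\
&=(1+2\eps)(1+\eps)\,n\sum_{i=1}^I(L_{i-1}-L_{i-2})\lambda(L_{i-1})+O(n^{1/4}\ln n).
\end{align*}
The last sum is at most $\int\lambda\le1$. So $\dim V\le(1+6\eps)n$ for large $n$.

\textit{Splitting into frequency bands.} Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. Define the filters
$$
\Phi_i(x)=\chi\Big(\frac{x}{\eps L_i}\Big)\frac{\sin(\Omega_ix)}{\pi x},\qquad1\le i\le I+1,
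$$
so that $\Phi_{I+1}=0$. Let $0\le\gamma\le2M\ln n/L_i$. The Fourier transform of $e^{\gamma x}\Phi_i(x)$ is the convolution of the indicator of $(-\Omega_i,\Omega_i)$ with the Fourier transform of $\frac1{2\pi}e^{\gamma x}\chi(x/(\eps L_i))$. The latter has integral $1$ and is bounded by repeated integration by parts. For every $j$ this gives
\begin{equation}
\label{eq:filter}
\int e^{(\gamma-\im\omega)x}\Phi_i(x)\,dx=1_{\{|\omega|<\Omega_i\}}+O\Big(n^{2M+1}\big(1+L_i\big||\omega|-\Omega_i\big|\big)^{-j}\Big).
\end{equation}
Given $\varphi$, choose $i_0$ with $L_{i_0-1}<L\le L_{i_0}$ and write
$$
\varphi=(\varphi-\varphi*\Phi_{i_0})+\sum_{i=i_0}^I\varphi_i,\qquad\varphi_i=\varphi*(\Phi_i-\Phi_{i+1}).
$$
The first term has the Fourier transform $\hat\varphi\,(1-\hat\Phi_{i_0})$. We bound it by (\ref{eq:filter}) for $|\omega|\le\Omega_{i_0}-n^{1/4}/L_{i_0-1}$, and by (\ref{eq:band}) and (\ref{eq:filter}) for the other $\omega$. By Fourier inversion, this term and its first $a$ derivatives are negligible. It is supported in $|x|=O(\ln n)$, so its norm $\|\cdot\|_*$ is negligible too.

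\textit{Approximation of one band.} The function $\varphi_i$ is supported in $[-R_i,R_i]$. Define
$$
\psi_i(x)=\sum_{k\in\Z}n^{-Mk}\varphi_i(x-kR_i).
$$
On $[0,\infty)$ the terms with $k<0$ vanish, and the term with $k\ge1$ vanishes beyond $2kR_i$. The first $a$ derivatives of $\varphi_i$, the function itself and $e^{2\beta R_i}$ are bounded by $n^{M_0}$, where $M_0$ does not depend on $M$. Hence
$$
\|\psi_i-\varphi_i\|_*\le n^{M_0}\sum_{k\ge1}n^{(M_0-M)k}.
$$
We fix $M$ so large that this is $O(n^{-A-2})$ and that all $\gamma_i\ge\beta$.

The function $e^{\gamma_ix}\psi_i(x)$ has period $R_i$. Its Fourier coefficient at $\omega\in(2\pi/R_i)\Z$ equals
$$
\frac1{R_i}\int e^{(\gamma_i-\im\omega)x}\varphi(x)\,dx\ \int e^{(\gamma_i-\im\omega)x}\big(\Phi_i(x)-\Phi_{i+1}(x)\big)dx .
$$
The first integral is $O(n^M)$. For $\omega\notin\Lambda_i$, the two indicators from (\ref{eq:filter}) cancel in the second integral, and $|\omega|$ has distance at least $n^{1/4}/L_i$ from $\Omega_i$ and $\Omega_{i+1}$. The absolute sum of these coefficients is therefore negligible, even with the weights $(1+\gamma_i+|\omega|)^a$. Dropping them changes $\psi_i$ negligibly in the norm $\|\cdot\|_*$ and leaves an element of $V+\im V$. Summing over the $O(\ln n)$ bands completes the proof.
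\end{proof}

We now construct the joint density in five steps. Fix $0<\eps<1/2$. As before, $C$ depends only on $F$ and $G$, whereas constants in $O(\cdot)$ may depend on all parameters except $n$.

\paragraph{Step 1: Cells and kernels.}
Choose profiles for which the expression in (\ref{eq:K}) is at most $K+\eps$. Multiply each by $1-\eps$, add $\eps\lambda_0$, and call the resulting profiles $\lambda$ and $\mu$. Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{k\in\Z}\chi(t-k)^2=1$. For $0<h\le\eps$ put $\chi_k(t)=\chi(t/h-k)$, $J_k=[(k-1)h,(k+1)h]$ and
$$
\ell_k=\min\Big\{\min_{J_k}\lambda(\xi)\cdot\min_{J_k}\xi',\ \ \min_{J_k}\mu(\eta)\cdot\min_{J_k}|\eta'|\Big\}.
$$
By (\ref{eq:reg}), (\ref{eq:lambda0}) and $\lambda(x)\le1/x$, we have $\eps c^{1/3}/C\le\ell_k\le C$ on $J_k$. As $h\to0$, the sum $\sum_k\chi_k^2/\ell_k^2$ tends to $\ell^{-2}$ outside a countable set. Let $N_k=(1-\eps)n\ell_k$. By dominated convergence we can fix $h$, independent of $n$, with
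\begin{equation}
\label{eq:riemann}
\frac12\sum_k\frac1{N_k^2}\int c\,\chi_k^2\le\frac{K+C\eps}{n^2}.
\end{equation}

Let $k_+>0$ and $k_-<0$ be the indices closest to $0$ with $c(k_\pm h)\le n^{-9/4}$. We call the cells $J_k$ with $k_-\le k\le k_+$ \textit{active}. For large $n$ they lie in $|t|\le3\ln n$, and they satisfy $N_k=O(n)$ and $1/N_k=O(n^{-1/4})$.

By approximating the cosine, choose a smooth, real, even function $\vartheta\neq0$ supported in $[-\pi/2,\pi/2]$ with $\int\vartheta'^2\le(1+\eps)\int\vartheta^2$. Let $\kappa$ be the probability density proportional to $\hat\vartheta^2$, a smooth version of Bohman's kernel. It is even and rapidly decreasing, its variance is at most $1+\eps$, and $\hat\kappa$ is supported in $[-\pi,\pi]$. Poisson's summation formula gives for all $z$
\begin{equation}
\label{eq:poisson}
\sum_{j\in\Z}\kappa(z-j)=1,\qquad\sum_{j\in\Z}(z-j)^2\kappa(z-j)\le1+\eps .
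\end{equation}

\paragraph{Step 2: A joint density for $(S,T)$.}
With $b_k=\sqrt w\,\chi_k$ and $\kappa_k(z)=N_k\kappa(N_kz)$, the main part is
$$
q_1(s,t)=(1-\eps)\sum_{k\ \mathrm{active}}b_k(s)\,b_k(t)\,\kappa_k(s-t).
$$
Both its marginals equal $w_1=(1-\eps)\sum b_k\,(b_k*\kappa_k)$. Since $|b_k*\kappa_k-b_k|\le2\|b_k'\|_\infty/N_k$,
$$
w_1=(1-\eps)\,w\sum_{k\ \mathrm{active}}\chi_k^2+O(n^{-1/4})\,w .
$$
For large $n$ the remainder $r=w-w_1$ thus satisfies $0\le r\le w$, and $r\le2\eps w$ on $[k_-h,k_+h]$. Each derivative of $r$ and of $b_k*\kappa_k$ is bounded uniformly in $n$ and $k$. By (\ref{eq:poisson}), $r$ is the sum of the non-negative \textit{pieces}
$$
r_-=r\sum_{k<k_-}\chi_k^2,\qquad r_+=r\sum_{k>k_+}\chi_k^2,\qquad r_{k,j}(s)=r(s)\chi_k(s)^2\kappa(N_ks-j),
$$
where $k$ is active and $j\in\Z$.

We discard the $r_{k,j}$ with $|j|>n^2$ or $\int r_{k,j}<n^{-6}$. Since $|N_ks|=O(n\ln n)$ on active cells, their total mass is $O(n^{-3})$. The pieces $r_\pm$ have mass at least $n^{-6}$, because $r=w$ outside the active cells. Let $q_2(s,t)$ be the sum of $\varrho(s)\varrho(t)/\int\varrho$ over the $O(n^2\ln n)$ remaining pieces $\varrho$. Then $q=q_1+q_2$ is non-negative, both its marginals are at most $w$, and its mass is $1-O(n^{-3})$.

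\paragraph{Step 3: The integral of $\Gamma q$.}
Using (\ref{eq:local}), $2b_k(s)b_k(t)\le b_k(s)^2+b_k(t)^2$ and (\ref{eq:riemann}), we get
$$
\iint\Gamma q_1\le\frac{(1+\eps)e^{Ch}}2\sum_k\frac1{N_k^2}\int c\,\chi_k^2\le\frac{K+C\eps}{n^2}.
$$
For every piece $\varrho$ and every $z\in\R$,
\begin{equation}
\label{eq:var}
\iint(s-t)^2\,\frac{\varrho(s)\varrho(t)}{\int\varrho}\,ds\,dt\le2\int(s-z)^2\varrho(s)\,ds .
\end{equation}
Apply this to $r_{k,j}$ with $z=j/N_k$ and sum over $j$ with (\ref{eq:poisson}). The pieces of cell $k$ then contribute at most $CN_k^{-2}\int\xi'|\eta'|\,r\chi_k^2$ to $\iint\Gamma q_2$. For $k_-<k<k_+$ we have $r\le2\eps w$ on $J_k$, so these cells contribute at most $C\eps/n^2$ in total. The two end cells contribute $O(c(k_\pm h))=O(n^{-9/4})$.

For $r_\pm$ take $z=k_\pm h$. By (\ref{eq:reg}), $\xi'\le C\xi'(z)$ and $|\eta'|\le C|\eta'(z)|$ on the half-line beyond $z$ that supports $r_\pm$. The integral of $(s-z)^2w(s)$ over this half-line is at most $Cw(z)$. By (\ref{eq:var}) the contribution of $r_\pm$ is at most $Cc(z)\le Cn^{-9/4}$. Altogether, for large $n$,
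\begin{equation}
\label{eq:cost}
\iint\Gamma q\le\frac{K+C\eps}{n^2}.
\end{equation}

\paragraph{Step 4: Approximation in ME spaces.}
By (\ref{eq:reg}) we can fix $A\ge20$ such that, for large $n$, $\xi$ and $\eta$ lie in $[n^{-A},A\ln n]$ for $|t|\le3\ln n$. Lemma~\ref{le:approx} provides a space $V$ for $(f,\lambda)$ and a space $W$ for $(g,\mu)$. For a function $b(t)$ define its image $b^X$ by $b^X(\xi(t))\xi'(t)=b(t)$, so that $w^X=f$. Define $b^Y$ in the same way with $\eta$ and $|\eta'|$.

A \textit{packet} is a function $b(t)e^{\im\tau t}$, where $b$ is supported in an active cell $J_k$, $b$ and each of its derivatives are bounded uniformly in $n$ and $k$, and $|\tau|\le\pi N_k$. Its image $\varphi$, extended by zero, is supported in $(0,L]$ with $L=\max_{J_k}\xi$, and
$$
\hat\varphi(\omega)=\int b(t)\,e^{\im(\tau t-\omega\xi(t))}dt .
$$
Let $d_k=\min_{J_k}\xi'$ and $|\omega|\ge\pi n\lambda(L)$. The definition of $N_k$ gives $\pi N_k\le(1-\eps)|\omega|d_k$. Hence the first derivative of the phase has modulus at least $\eps|\omega|d_k$ on $J_k$. The higher derivatives are $O(|\omega|d_k)$ by (\ref{eq:reg}). Repeated integration by parts yields $\hat\varphi(\omega)=O((|\omega|d_k)^{-j})$ for every $j$. Here $(|\omega|d_k)^{-1}=O(n^{-1/4})$ and $1/d_k=O(n^3)$, so (\ref{eq:band}) holds. Thus the image of every packet is within $n^{-A}f$ of $V+\im V$.

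Next we treat the pieces. By Fourier inversion of $\kappa$, the piece $r_{k,j}$ is an integral of packets with amplitude $r\chi_k^2$ and total absolute weight at most $1$. For fixed $n$, such an integral is a uniform limit of Riemann sums on $J_k$, where $w$ is bounded below. So $r_{k,j}^X$ is within $2n^{-A}f$ of $V+\im V$.

Write $r_-=w\zeta-w_1\zeta$ with $\zeta=\sum_{k<k_-}\chi_k^2$. The term $w_1\zeta$ is a packet on $J_{k_-}$ with $\tau=0$. The image of $w\zeta$ extends to the smooth function $f(x)\zeta(\xi^{-1}(|x|))$ on $\R$, where $f$ is continued analytically and the second factor equals $1$ near $0$. This function is supported in $[-L,L]$ with $L=\xi(k_-h)\le1$. By (\ref{eq:reg}) its $j$th derivative is $O(L^{-j})$. Its Fourier transform is therefore $O(L(L|\omega|)^{-j})$, and (\ref{eq:band}) holds again. Finally,
$$
r_+=w-r_--w_1-\sum_{k\ \mathrm{active}}r\chi_k^2 ,
$$
where $w^X=f\in V$ and the last two terms consist of $O(\ln n)$ packets. So the image of every piece is within $n^{1-A}f$ of $V+\im V$. The same arguments apply to $b^Y$, $g$ and $W$, with $r_-$ and $r_+$ interchanged if $\eta$ is decreasing.

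Let $p_0(x,y)$ be the image of the density $q$ under $(s,t)\mapsto(\xi(s),\eta(t))$. By Fourier inversion of $\kappa_k$, $q_1$ is an integral of products $b_k(s)e^{\im\tau s}\cdot b_k(t)e^{-\im\tau t}$ of two packets, with total absolute weight $O(n\ln n)$. The function $q_2$ is a sum of products of two pieces, with total weight $O(n^8\ln n)$. All factors have modulus at most $n^2w$. We pass to sufficiently fine Riemann sums, replace each factor by its approximation and take the real part. Since $A\ge20$, this gives for large $n$ a function $p_1\in V\otimes W$ with
$$
|p_1(x,y)-p_0(x,y)|\le n^{-4}f(x)g(y)\qquad\mbox{for all }x,y>0 .
$$

\paragraph{Step 5: Positivity and exact marginals.}
Put
$$
p_2(x,y)=\frac{p_1(x,y)+n^{-4}f(x)g(y)}{1+2n^{-4}} .
$$
Then $p_2\in V\otimes W$ and $p_0\le(1+2n^{-4})p_2\le p_0+2n^{-4}f(x)g(y)$. Hence $p_2\ge0$, its marginals $f_2\in V$ and $g_2\in W$ satisfy $f_2\le f$ and $g_2\le g$, and the missing mass $\delta=1-\iint p_2$ is $O(n^{-3})$. Define
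$$
p(x,y)=p_2(x,y)+\frac1\delta\big(f(x)-f_2(x)\big)\big(g(y)-g_2(y)\big),
$$
or $p=p_2$ if $\delta=0$. This is a probability density in $V\otimes W$ whose marginals are exactly $f$ and $g$.

In the coordinates $(s,t)$, the added term has marginals of mass $\delta$ that are bounded by $w$. By H\"older's inequality their second moments are at most $\delta^{3/4}(\int s^8w)^{1/4}=O(n^{-9/4})$. As $\Gamma\le C(s^2+t^2)$, (\ref{eq:gap}) and (\ref{eq:cost}) give
$$
\Delta(p)\le\frac{K+C\eps}{n^2}+O(n^{-4})+O(n^{-9/4}).
$$
The order of $p$ is at most $(1+6\eps)n$, and the construction works for all large $n$. Therefore
$$
\limsup_{n\to\infty}n^2\sigma_F\sigma_G|\rho^\pm-\rho_n^\pm|\le(1+6\eps)^2(K+C\eps).
$$
Letting $\eps\to0$ completes the proof of Theorem~\ref{th:main}. \qed

\section{Proof of Corollary~\ref{cor} and Theorem~\ref{th:exp}}

Let $F=G$ and take the positive sign, so that $\xi=\eta$. The minimum of two profiles is a profile. Hence (\ref{eq:K}) becomes $K^+=\frac12\inf_\lambda\int f\lambda^{-2}$. The least concave majorant $\tilde F$ is a distribution function with $\tilde F\ge F$, and $\lambda^{-2}$ is non-decreasing. With H\"older's inequality we get
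$$
\int f\lambda^{-2}\ge\int\tilde f\lambda^{-2}\ge\Big(\int\tilde f^{1/3}\Big)^3 .
$$
In particular the last integral is finite. Let $\lambda$ be the probability density proportional to $\tilde f^{1/3}$. It is a profile and gives equality in the second inequality. It is constant on each component of $\{\tilde F>F\}$, where $f$ and $\tilde f$ have equal mass, and $f=\tilde f$ almost everywhere outside this set. So the first inequality is an equality too.

By Theorem~\ref{th:main} there are densities $p_n\in V_n\otimes W_n$ with both marginals $F$ and $E((X-Y)^2)=2\Delta(p_n)=(2K^++o(1))/n^2$. Given $(X_1,\ldots,X_d)$, draw the $X_i'$ independently from the densities $p_n(\cdot,X_i)/f(X_i)$. Each pair $(X_i',X_i)$ then has density $p_n$. The density of $(X_1',\ldots,X_d')$ is a mixture of products of probability densities in $V_n$. These form a bounded subset of the finite dimensional space $V_n^{\otimes d}$, so the mixture lies in that space. This proves Corollary~\ref{cor}.

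For the exponential distribution $\tilde f(x)=e^{-x}$, so $K^+=27/2$. For the negative sign we have $\xi=-\ln(1-u)$ and $\eta=-\ln u$. Thus $\xi'=u$, $|\eta'|=1-u$, $c=w^2$ and
$$
\int c^{1/3}dt=\int_0^1\big(u(1-u)\big)^{-1/3}du=B,\qquad B=B(\tfrac23,\tfrac23).
$$
By (\ref{eq:holder}), $K^-\ge B^3/2$. Define $\lambda$ and $\mu$ by
$$
\lambda(\xi)=u^{-1/3}(1-u)^{2/3}/B,\qquad\mu(\eta)=u^{2/3}(1-u)^{-1/3}/B .
$$
Both are decreasing probability densities, and they give $\ell=c^{1/3}/B$. Hence $K^-=B^3/2$. Since $\sigma_F=\sigma_G=1$, Theorem~\ref{th:exp} follows from Theorem~\ref{th:main}. \qed

\section{Proof of Theorem~\ref{th:rap}}

\paragraph{Construction.}
Let $p\in V\otimes W$ have order $m$ and exponential marginals. The sections $p(\cdot,y)$ span the same finite dimensional space as their integrals over bounded intervals of $y$, and these integrals are at most $e^{-x}$. We replace $V$ by the span of all shifts of the sections, and we do the same for $W$. All functions in $V$ and $W$ are then $O(e^{-x})$. So we may assume that in (\ref{eq:rep}) all eigenvalues of $\mx{D}_X$ and $\mx{D}_Y$ have real part at most $-1$. The two matrices have dimension at most $m$, and $\mx{\Psi}$ may be rectangular.

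Write $p(x,y)=\mx{a}(x)\mx{b}(y)$ with $\mx{a}(x)=\mx{\alpha}e^{\mx{D}_Xx}\mx{\Psi}$ and $\mx{b}(y)=e^{\mx{D}_Yy}\mx{d}$. Let $\bar{\mx{a}}$ and $\bar{\mx{b}}$ be their integrals over $[0,\infty)$, so that $\mx{a}(x)\bar{\mx{b}}=\bar{\mx{a}}\mx{b}(x)=e^{-x}$. Consider the stationary Markov sequence with exponential marginal distribution and transition density $e^xp(x,y)$. Two consecutive terms have density $p$, and $k$ consecutive terms have density
$$
\bar{\mx{a}}\,\mx{N}(x_1)\cdots\mx{N}(x_k)\,\bar{\mx{b}},\qquad\mx{N}(x)=e^x\,\mx{b}(x)\mx{a}(x).
$$
We have $\mx{N}(x)=\mx{L}e^{\mx{D}_0x}\mx{R}$ with
$$
\mx{D}_0=(\mx{D}_Y\oplus\mx{D}_X)+\mx{I},\qquad\mx{L}=\mx{I}\otimes\mx{\alpha},\qquad\mx{R}=\mx{d}\otimes\mx{\Psi}.
$$
The matrix $\mx{D}_0$ is stable and has dimension at most $m^2$. Put $\mx{D}_1=\mx{R}\mx{L}$, $\mx{\alpha}_0=\bar{\mx{a}}\mx{L}$ and $\mx{v}=-\mx{D}_0^{-1}\mx{R}\bar{\mx{b}}$. Then $\mx{L}\mx{v}=\int\mx{N}(x)\bar{\mx{b}}\,dx=\bar{\mx{b}}$. Hence $\mx{D}_1\mx{v}=\mx{R}\bar{\mx{b}}=-\mx{D}_0\mx{v}$ and $\mx{\alpha}_0\mx{v}=1$, and the joint densities are
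$$
\mx{\alpha}_0e^{\mx{D}_0x_1}\mx{D}_1\cdots e^{\mx{D}_0x_k}\mx{D}_1\mx{v}.
$$
A change of basis turns $\mx{v}$ into $\one$, which proves the first claim. The upper bounds follow from Theorem~\ref{th:exp} with $m=\lfloor\sqrt n\rfloor$.

\paragraph{Lower bound.}
Let $p_3$ be the density of three consecutive inter-arrival times $X_1,X_2,X_3$ of a RAP of order $n$ with exponential marginal distribution. Consider the integral operator on $L^2((0,\infty)^2)$ with kernel
$$
\big((x_1,s),(t,x_3)\big)\longmapsto p_3(x_1,s+t,x_3).
$$
It has rank at most $n$, because $e^{\mx{D}_0(s+t)}=e^{\mx{D}_0s}e^{\mx{D}_0t}$. The kernel is non-negative. Its integral over $(t,x_3)$ is at most $e^{-x_1}\le1$, and its integral over $(x_1,s)$ is at most $e^{-x_3}\le1$. By Schur's test all singular values are at most $1$. The squared Hilbert--Schmidt norm is therefore at most $n$, that is,
\begin{equation}
\label{eq:hs}
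\iiint x_2\,p_3(x_1,x_2,x_3)^2\,dx_1\,dx_2\,dx_3\le n .
\end{equation}

Let $\Delta$ be the distance of the lag one autocorrelation from $\rho^\pm$. It is positive by (\ref{eq:gap}). Put $\psi(x)=x$ for the positive and $\psi(x)=-\ln(1-e^{-x})$ for the negative sign, so that $\psi=\xi\circ\eta^{-1}=\eta\circ\xi^{-1}$. Apply (\ref{eq:gap}), (\ref{eq:local}) and the monotonicity of $\Gamma$ to the pairs $(X_1,X_2)$ and $(X_2,X_3)$. This gives, with an absolute constant $C$,
$$
E\Big(\min\big\{(X_i-\psi(X_2))^2,1\big\}\,1_{\{1\le X_2\le2\}}\Big)\le C\Delta,\qquad i=1,3 .
$$
Let $\delta^2=20C\Delta$. If $\delta>1$, then $\Delta>1/(20C)$. Otherwise Markov's inequality shows that the event
$$
1\le X_2\le2,\qquad|X_1-\psi(X_2)|\le\delta,\qquad|X_3-\psi(X_2)|\le\delta
$$
has probability at least $e^{-1}-e^{-2}-\frac1{10}>\frac1{10}$. It corresponds to a set of volume at most $4\delta^2$ on which $x_2\ge1$. The Cauchy--Schwarz inequality and (\ref{eq:hs}) give $\frac1{100}\le4\delta^2n$. In both cases $\Delta\ge c_0/n$ with $c_0=1/(8000C)$. \qed

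\end{document}
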